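\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\D}{\mathcal D}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{\sf A short proof of the asymptotic theorems\\ for generalized Bregman envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A representative function of a maximally monotone operator gives rise to generalized Bregman distances, and hence to left and right envelopes and proximity operators. In 2021, Burachik, Dao, and Lindstrom described the limits of these objects as the parameter tends to zero or to infinity. We give a short proof of their principal theorem, on the left behaviour at zero, under weaker hypotheses. Comparing the envelope at $\gamma$ and at $2\gamma$, a device from penalty methods, shows that all the numerical limits exist. Lower semicontinuity of the representative function then identifies them. No affine minorant is needed, nor any regularity of the distance. We also prove the three companion theorems, with corrections to two of the statements, and give examples showing that the corrections are needed.
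\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C25; Secondary 47H05, 49J45.

\noindent{\bfseries Keywords:} generalized Bregman distance, maximally monotone operator, Moreau envelope, penalty method, proximity operator, representative function.
}

\section{Introduction}

Throughout, $X$ denotes a real reflexive Banach space and $X^*$ its dual. We abbreviate ``lower semicontinuous'' to lsc, and write $\Gamma_0(X)$ for the proper lsc convex functions $X\to\RX$.

In 1962, Moreau \cite{Mor62} regularized a function $\theta$ by minimizing its sum with a squared distance. With the parameter $\gamma>0$ studied by Attouch \cite{Att84}, the resulting envelope is
\begin{equation}
y\mapsto\inf_{x\in X}\Big(\theta(x)+\frac1{2\gamma}\|x-y\|^2\Big).
\end{equation}
The distances that Bregman \cite{Bre67} proposed in 1967 need not be symmetric, so each yields two envelopes. Kan and Song \cite{KS12} considered the left one as $\gamma\downarrow0$. Bauschke, Dao, and Lindstrom \cite{BDL18} treated both envelopes in finite dimensions, as $\gamma\downarrow0$ and as $\gamma\uparrow+\infty$.

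Burachik and Mart\'inez-Legaz \cite{BM18} placed Bregman distances in a larger family, built from representative functions of maximally monotone operators; see also \cite{GBD}. Burachik, Dao, and Lindstrom \cite{BDL21} carried the asymptotic theory over to this family. We regard their Theorem~4.1 as the principal result. It describes the weak cluster points of the left proximal points as $\gamma\downarrow0$. Under strict monotonicity, it shows that the proximal points converge weakly to the base point and that the envelope increases to $\theta$.

The only proof of that theorem known to us is the one in \cite{BDL21}, which follows the proof for Bregman distances in \cite[Proposition~3.2 and Theorem~3.3]{BDL18}. It first bounds the proximal points in norm. It then takes an affine minorant of $\theta$ and combines the two estimates to show that the distance term tends to zero. Next it passes to weak limits, using convexity and lower semicontinuity of the distance. The convergence of the function values and of the scaled distance is extracted last.

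Our proof starts from the other end. The envelope is monotone in $\gamma$ and bounded, so its values at $\gamma$ and $2\gamma$ have the same limit, and twice their difference dominates the scaled distance. This gives all the numerical limits, with no minorant, norm estimate, or topology. To locate the cluster points, we pass to the limit in the representative function, one dual vector at a time. That function is lsc by definition, so nothing has to be proved about the distance, which can in fact fail to be lsc.

The comparison of $\gamma$ with $2\gamma$ is not new. We take it from the penalization lemma of Crandall, Ishii, and Lions \cite[Proposition~3.7]{CIL92}, which also identifies the cluster points when the penalty is lsc and the space is Euclidean. Our contribution is to apply it here, where that semicontinuity is unavailable, and to show how much of the earlier argument it replaces. We prove the comparison in full, and our proofs use no result of \cite{BDL18,GBD,BDL21,BM18}.

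\subsection*{Outline and contributions}

Section~\ref{s:prelim} contains the definitions and two textbook facts on the weak topology. Section~\ref{s:env} introduces the envelopes and proves our only lemma.

In Section~\ref{s:asym}, Theorem~\ref{t:left} gives every conclusion of \cite[Theorem~4.1]{BDL21} under weaker hypotheses. Theorems~\ref{t:right} and~\ref{t:infty} treat the companions \cite[Theorems~4.2--4.4]{BDL21}, with two qualifications. First, \cite[Theorem~4.2]{BDL21} is false as printed, and we prove it with two added hypotheses. Second, the convergence of proximal points in \cite[Theorem~4.3]{BDL21} must be read as weak convergence. The examples at the end of the section justify these changes. Section~\ref{s:concl} summarizes the role of each hypothesis.

\section{Preliminaries}\label{s:prelim}

For $C\subseteq X$, we write $\overline C$ for the closure, $\overline C^w$ for the weak closure, and $\iota_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere. A function $\psi\colon X\to\RX$ has domain $\dom\psi:=\{\psi<+\infty\}$, and it is \emph{coercive} if $\psi(x)\to+\infty$ as $\|x\|\to+\infty$. If $\psi$ is weakly lsc and $\psi(s_\gamma)\to c$ along a net, then by definition $\psi(z)\leq c$ at each weak cluster point $z$ of the net. We need the following two facts \cite[Corollary~3.9 and Theorem~3.17]{Brezis}.
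\begin{enumerate}[label=(W\arabic*),leftmargin=3.5em]
\item\label{W1} A convex lsc function is weakly lsc.
\item\label{W2} Closed balls of $X$ are weakly compact. Thus a bounded net has a weak cluster point, and it converges weakly if it has only one.
\end{enumerate}

\subsection{Representative functions}

Fix a maximally monotone operator $S\colon X\rightrightarrows X^*$ and a \emph{representative function} $h$ of $S$. This means that $h\colon X\times X^*\to\RX$ is convex and norm$\times$weak$^*$ lsc, and that the gap $g(x,v):=h(x,v)-\scal xv$ satisfies
\begin{equation}\label{e:gap}
g\geq0\qquad\text{and}\qquad g(x,v)=0\iff v\in Sx.
\end{equation}
For each $v$, the function $g(\cdot,v)$ is weakly lsc by \ref{W1}. Our examples use two standard choices. One is the Fitzpatrick function \cite{Fit88}, whose gap is $\sup_{z\in X,\,w\in Sz}\scal{x-z}{w-v}$. The other, for $S=\partial f$ with $f\in\Gamma_0(X)$, is $(f\oplus f^*)(x,v):=f(x)+f^*(v)$.

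We call $S$ \emph{strictly monotone over} $B\subseteq\dom S$ if $\scal{z-z'}{w-w'}>0$ whenever $z,z'\in B$ are distinct, $w\in Sz$, and $w'\in Sz'$. In that case,
\begin{equation}\label{e:inj}
z,z'\in B\ \text{ and }\ Sz\cap Sz'\neq\varnothing\implies z=z'.
\end{equation}

\subsection{Generalized Bregman distances}

Fix also an arbitrary operator $T\colon X\rightrightarrows X^*$. For $(x,y)\in\dom S\times\dom T$, the distances of \cite{BM18} are
\begin{equation}
\D^\flat(x,y):=\inf_{v\in Ty}g(x,v)\qquad\text{and}\qquad\D^\sharp(x,y):=\sup_{v\in Ty}g(x,v).
\end{equation}
Both are $+\infty$ at all other pairs. We write $\D^\star$ for either one, and $\overline{\D}{}^\star$ for the \emph{closed distance} of \cite{GBD}, whose epigraph is the closure of that of $\D^\star$. Clearly $0\leq\D^\flat\leq\D^\sharp$, and \eqref{e:gap} gives
\begin{equation}\label{e:zero}
\D^\sharp(x,y)=0\iff\varnothing\neq Ty\subseteq Sx.
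\end{equation}

\section{Envelopes and proximity operators}\label{s:env}

The base point stays fixed in all our results, so one notation serves for every envelope.

\begin{definition}
For $\theta\colon X\to\RX$, $d\colon X\to[0,+\infty]$, and $\gamma>0$, set
\begin{equation}
E(\gamma):=\inf_X\Big(\theta+\frac d\gamma\Big),\qquad
P(\gamma):=\argmin_X\Big(\theta+\frac d\gamma\Big),\qquad
Z:=\{z\in X:d(z)=0\}.
\end{equation}
When $d=\D^\star(\cdot,y)$, $E(\gamma)$ and $P(\gamma)$ are the values at $y$ of the \emph{left envelope} and the \emph{left proximity operator} of $\theta$. When $d=\D^\star(x,\cdot)$, they are the values at $x$ of the \emph{right} ones.
\end{definition}

The next lemma is the comparison argument from \cite[proof of Proposition~3.7]{CIL92}. It asks for no regularity of $\theta$ or $d$.

\begin{lemma}[Doubling the parameter]\label{l:double}
Suppose that $Z\cap\dom\theta\neq\varnothing$. Let $\mu>0$, and let $s_\gamma\in P(\gamma)$ for $\gamma\in\left]0,\mu\right]$. Then there is a real number $\beta\leq\inf\theta(Z)$ such that, as $\gamma\downarrow0$,
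\begin{equation}\label{e:limits}
E(\gamma)\uparrow\beta,\qquad\frac{d(s_\gamma)}\gamma\to0,\qquad\text{and}\qquad\theta(s_\gamma)\to\beta.
\end{equation}
If $\theta+d/\mu$ is coercive, then $(s_\gamma)$ is bounded.
\end{lemma}

\begin{proof}
We have $-\infty<\theta(s_\gamma)+d(s_\gamma)/\gamma=E(\gamma)\leq\inf\theta(Z)<+\infty$. Since $E$ is nonincreasing, it has a real limit $\beta\leq\inf\theta(Z)$ at $0$. Testing $E(2\gamma)$ at $s_\gamma$ gives $E(2\gamma)\leq E(\gamma)-d(s_\gamma)/(2\gamma)$. Hence, for $\gamma\leq\mu/2$,
\begin{equation}\label{e:key}
0\leq\frac{d(s_\gamma)}{\gamma}\leq2\big(E(\gamma)-E(2\gamma)\big)\to0,
\end{equation}
and so $\theta(s_\gamma)=E(\gamma)-d(s_\gamma)/\gamma\to\beta$. Boundedness follows from $\theta(s_\gamma)+d(s_\gamma)/\mu\leq E(\gamma)\leq\beta$.
\end{proof}

\section{Asymptotic behaviour}\label{s:asym}

As in \cite{BDL21}, the theorems concern an arbitrary selection $s_\gamma\in P(\gamma)$. Remark~\ref{r:approx} deals with the case where there is none.

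\begin{theorem}[Left behaviour as $\gamma\downarrow0$]\label{t:left}
Let $\theta\colon X\to\RX$ be weakly lsc, let $y\in\dom\theta$ satisfy $\varnothing\neq Ty\subseteq Sy$, and take $d=\D^\sharp(\cdot,y)$. Let $\mu>0$, and let $s_\gamma\in P(\gamma)$ for $\gamma\in\left]0,\mu\right]$. Then, as $\gamma\downarrow0$:
\begin{enumerate}
\item $\D^\sharp(s_\gamma,y)/\gamma\to0$. In particular, $\D^\sharp(s_\gamma,y)\to0$.
\item Every weak cluster point $z$ of $(s_\gamma)$ satisfies
\[
Ty\subseteq Sz,\qquad\D^\sharp(z,y)=0,\qquad\text{and}\qquad\theta(z)=\min\theta(Z)\leq\theta(y).
\]
\item If $\theta+d/\mu$ is coercive and $S$ is strictly monotone over $\dom S\cap\dom\theta$, then
\[
s_\gamma\rightharpoonup y,\qquad E(\gamma)\uparrow\theta(y),\qquad\text{and}\qquad\theta(s_\gamma)\to\theta(y).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i): By \eqref{e:zero}, $y\in Z$. Thus Lemma~\ref{l:double} applies and \eqref{e:limits} holds.

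(ii): For each $v\in Ty$ we have $0\leq g(s_\gamma,v)\leq d(s_\gamma)\to0$. As $g(\cdot,v)$ is weakly lsc, $g(z,v)=0$, that is, $v\in Sz$. So $Ty\subseteq Sz$, and $z\in Z$ by \eqref{e:zero}. As $\theta$ is weakly lsc,
\begin{equation}\label{e:squeeze}
\theta(z)\leq\beta\leq\inf\theta(Z)\leq\theta(z).
\end{equation}
Hence $\theta(z)=\beta=\min\theta(Z)\leq\theta(y)$.

(iii): The net is bounded by Lemma~\ref{l:double}. By (ii), each weak cluster point $z$ lies in $\dom\theta$ and has $Sz\cap Sy\supseteq Ty\neq\varnothing$, so $z=y$ by \eqref{e:inj}. Therefore $s_\gamma\rightharpoonup y$ by \ref{W2}, and $\beta=\theta(y)$ in \eqref{e:limits}.
\end{proof}

\begin{remark}[Comparison with the original statement]
In \cite[Theorem~4.1]{BDL21} it is assumed that $\theta\in\Gamma_0(X)$, that $y\in\dom T\cap\dom\theta$, and that $Tz\subseteq Sz$ for all $z\in\dom T$. By \ref{W1}, these imply the standing hypotheses above. That theorem also assumes coercivity throughout, whereas we use it only in (iii). Its remaining assumptions, that $d$ is finite on $\dom S\cap\dom\theta$ and that $T=S$ in (iii), are not needed. The limit $\D^\sharp(s_\gamma,y)/\gamma\to0$ is obtained there only under the hypotheses of part (iii).
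\end{remark}

\begin{remark}[Empty proximal sets]\label{r:approx}
The set $P(\gamma)$ can be empty (Example~\ref{x:empty}), but the limit $E(\gamma)\uparrow\theta(y)$ in (iii) does not depend on a selection. Indeed, $\theta$ is bounded below on balls by \ref{W2}. The coercive function $\theta+d/\mu$ is therefore bounded below, and $E$ is finite on $\left]0,\mu\right]$. Choose $s_\gamma$ with $\theta(s_\gamma)+d(s_\gamma)/\gamma\leq E(\gamma)+\gamma$. This adds $2\gamma$ to the upper bound in \eqref{e:key}, while $\theta(s_\gamma)+d(s_\gamma)/\gamma$ still tends to $\beta$ and is at most $\beta+\mu$. So Lemma~\ref{l:double}, and with it Theorem~\ref{t:left}, holds for these points.
\end{remark}

We now turn to the companion theorems.

\begin{theorem}[Right behaviour as $\gamma\downarrow0$]\label{t:right}
Let $X$ be finite-dimensional, let $\theta\colon X\to\RX$ be lsc, and let $x\in\dom\theta$. Suppose that $d=\D^\star(x,\cdot)$ is lsc and that
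\begin{equation}\label{e:diag}
\D^\star(x,x)=0.
\end{equation}
Let $\mu>0$, and let $s_\gamma\in P(\gamma)$ for $\gamma\in\left]0,\mu\right]$. Then, as $\gamma\downarrow0$:
\begin{enumerate}
\item $\D^\star(x,s_\gamma)/\gamma\to0$. In particular, $\D^\star(x,s_\gamma)\to0$.
\item Every cluster point $z$ of $(s_\gamma)$ satisfies $\D^\star(x,z)=0$ and $\theta(z)=\min\theta(Z)\leq\theta(x)$.
\item Suppose that $\theta+d/\mu$ is coercive and that $T=S$ is strictly monotone over $\dom S\cap\dom\theta$. If $\star=\flat$, suppose also that
\begin{equation}\label{e:attain}
\text{the infimum defining $\D^\flat(x,z)$ is attained for each $z\in Z\cap\dom\theta$.}
\end{equation}
Then $s_\gamma\to x$, $E(\gamma)\uparrow\theta(x)$, and $\theta(s_\gamma)\to\theta(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Since $x\in Z$, Lemma~\ref{l:double} applies.

(ii): Since $d$ is lsc, $z\in Z$. Since $\theta$ is lsc, \eqref{e:squeeze} holds.

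(iii): The net is bounded. If $z$ is a cluster point, then $z\in Z\cap\dom\theta$, so $g(x,v)=0$ for some $v\in Sz$; for $\star=\flat$ this is \eqref{e:attain}. Thus $v\in Sx\cap Sz$, and $z=x$ by \eqref{e:inj}. Hence $s_\gamma\to x$ and $\beta=\theta(x)$.
\end{proof}

\begin{remark}[The added hypotheses]
Conditions \eqref{e:diag} and \eqref{e:attain} are absent from \cite[Theorem~4.2]{BDL21}, where we read the left arrow on the envelope in part (iii) as a misprint. Neither can be dropped (Examples~\ref{x:diag} and~\ref{x:flat}). Condition \eqref{e:diag} holds when $\varnothing\neq Tx\subseteq Sx$, and so whenever $T=S$ and $x\in\dom S$. Condition \eqref{e:attain} holds when $S$ has bounded values on $\dom\theta$, because $Sz$ is closed and $g(x,\cdot)$ is lsc.
\end{remark}

For large $\gamma$, the argument of \cite[Theorems~4.3 and~4.4]{BDL21} amounts to exchanging two infima. Written that way, it covers the left, right, and closed distances together, and it does not need the inclusion $Tz\subseteq Sz$ assumed there.

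\begin{theorem}[Left and right behaviour as $\gamma\uparrow+\infty$]\label{t:infty}
Let $(d,C)$ be either $(\D^\star(\cdot,y),\dom S)$ or $(\D^\star(x,\cdot),\dom T)$. Let $\theta\colon X\to\RX$ satisfy $\varnothing\neq C\cap\dom\theta\subseteq\dom d$, and set $m:=\inf\theta(C)$. Then, as $\gamma\uparrow+\infty$:
\begin{enumerate}
\item $E(\gamma)\downarrow m$, and $\theta(s_\gamma)\to m$ for every selection $s_\gamma\in P(\gamma)$.
\item Let $s_\gamma\in P(\gamma)$ for $\gamma>0$. If $\theta$ is weakly lsc and coercive, and $\inf\theta(\overline C^w)=m$, then the set of minimizers of $\theta$ over $\overline C^w$ is nonempty and contains every weak cluster point of $(s_\gamma)$. If this set is $\{z\}$, then $s_\gamma\rightharpoonup z$.
\item If $\inf\theta(\overline C)=m$, then \textup{(i)} and \textup{(ii)} also hold when $E$ and $P$ are formed with $\overline{\D}{}^\star$.
\end{enumerate}
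\end{theorem}

\begin{proof}
We have $C\cap\dom\theta\subseteq\dom d\subseteq C$, so $\inf\theta(\dom d)=m$. Closing the distance can only enlarge $\dom d$, and keeps it inside $\overline C$, so this equality persists in (iii). We treat both cases at once.

(i): The function $E$ is nonincreasing, and
\[
\inf_{\gamma>0}E(\gamma)=\inf_{w\in X}\,\inf_{\gamma>0}\Big(\theta(w)+\frac{d(w)}\gamma\Big)=\inf\theta(\dom d)=m.
\]
As $E(\gamma)<+\infty$, we have $s_\gamma\in\dom d$, and so $m\leq\theta(s_\gamma)\leq E(\gamma)$.

(ii): For $\gamma\geq1$ we have $\theta(s_\gamma)\leq E(1)$, so this part of the net is bounded. Each weak cluster point $z$ lies in $\overline C^w$ and satisfies $\theta(z)\leq m$. Now apply \ref{W2}.
\end{proof}

\subsection*{Examples on the hypotheses}

None of these examples is used in the proofs. The first shows why we pass to the limit in $g$ in Theorem~\ref{t:left}. The proofs of \cite[Proposition~3.4 and Theorem~4.1]{BDL21} treat $\D^\sharp(\cdot,y)$ as lsc, although \cite[Remark~2.4]{BDL21} notes that it need not be.

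\begin{example}[A left distance that is not lsc]\label{x:empty}
On $\RR$, take $T=S=\log$ with its Fitzpatrick function, $y=1$, and $\theta=|\cdot|$. The assumptions on the data in \cite[Theorem~4.1]{BDL21} hold. We have $d(x)=+\infty$ for $x\leq0$, and
\[
d(x)=\sup_{t>0}\,(x-t)\log t<+\infty\qquad\text{for }x>0.
\]
For $0<x\leq1$ this gives $d(x)\leq\sup_{0<t\leq1}(-t\log t)=1/e$, so $d$ is not lsc at $0$. At $t=1/e$, the function $(x-t)\log t$ has value $1/e-x$ and derivative $ex$. Hence $x+d(x)>1/e$ for all $x>0$. It follows that $E(1)=1/e$ and $P(1)=\varnothing$.
\end{example}

\begin{example}[Condition \eqref{e:diag} cannot be dropped]\label{x:diag}
On $\RR$, let $S$ be the identity, $h(x,v)=(x^2+v^2)/2$, $Tz=\{1\}$ for all $z$, and $\theta=|\cdot|$. At the base point $x=0$, the hypotheses of \cite[Theorem~4.2]{BDL21} hold. However, $\D^\star(0,\cdot)\equiv1/2$, so $\D^\star(0,s_\gamma)\not\to0$.
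\end{example}

\begin{example}[Condition \eqref{e:attain} cannot be dropped]\label{x:flat}
On $\RR^3$, define
\[
k(p,q,r):=\max\{|p|,e^q\}+\iota_{\{0\}}(r),\qquad f:=k^*,\qquad K(a,b,c):=(0,-c,b).
\]
Since $K$ is linear and $\scal w{Kw}=0$, the operator $T=S:=\partial f+K$ is maximally monotone. By the Fenchel--Young inequality, $h(w,v):=f(w)+k(v-Kw)$ represents it.

We have $f(a,0,c)=\sup_p(ap-|p|)=\iota_{[-1,1]}(a)$. For $|a|\leq1$, the set $\partial f(a,0,c)$ therefore consists of the points $(p,q,0)$ with $\max\{|p|,e^q\}=ap$. So $\dom S$ meets the plane $b=0$ exactly in $L:=\{-1,1\}\times\{0\}\times\RR$, and
\begin{equation}\label{e:SL}
S(a,0,c)=\{(p,q-c,0):ap\geq e^q\}\qquad\text{for }a=\pm1.
\end{equation}
Let $x=(1,0,0)$. Then $g(x,v)=k(v)-p$ for $v=(p,q,r)$. Every element of $S(a,b,c)$ has third coordinate $b$, so $\D^\flat(x,\cdot)=+\infty$ off $L$. On $L$, taking $p=ae^q$ and $q\to-\infty$ in \eqref{e:SL} gives $\D^\flat(x,\cdot)=0$. Thus $\D^\flat(x,\cdot)=\iota_L$, which is lsc.

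Let $\theta(a,b,c)=a$ on the segment $[-x,x]$, and $\theta=+\infty$ elsewhere. Then $\theta\in\Gamma_0(\RR^3)$ is coercive, $\dom S\cap\dom\theta=\{-x,x\}$, and $S$ is strictly monotone over this set by \eqref{e:SL}. So \eqref{e:diag} and all hypotheses of \cite[Theorem~4.2(iii)]{BDL21} hold. Yet $P(\gamma)=\{-x\}$ and $E(\gamma)=-1\neq\theta(x)$ for every $\gamma>0$.
\end{example}

\begin{example}[Norm convergence can fail as $\gamma\uparrow+\infty$]
Let $X=\ell^2$, with unit vectors $u_n$, and set $b=(1/j)_{j\geq1}$. Take $f=\max\{0,1-\scal\cdot b\}$, $T=S=\partial f$, $h=f\oplus f^*$, and $y=u_1$. Then $Ty=\{-tb:0\leq t\leq1\}$, which gives $\D^\sharp(x,y)=|1-\scal xb|$.

Let $\theta(x)=\sum_jx_j/j^2$ on the closed bounded convex set $\Delta=\{x\geq0:\sum_jx_j\leq1\}$, and $\theta=+\infty$ elsewhere. The hypotheses of \cite[Theorem~4.3]{BDL21} hold, and $0$ is the only minimizer of $\theta$. For $\gamma=n/2$ and $x\in\Delta$,
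\[
\theta(x)+\frac1\gamma\D^\sharp(x,y)=\frac2n+\sum_j\Big[\Big(\frac1j-\frac1n\Big)^2-\frac1{n^2}\Big]x_j.
\]
Hence $P(n/2)=\{u_n\}$, and these points tend to $0$ weakly but not in norm.
\end{example}

\section{Conclusion}\label{s:concl}

Lemma~\ref{l:double} shows that the numerical limits as $\gamma\downarrow0$ exist for any nonnegative penalty that vanishes somewhere on $\dom\theta$. In Theorem~\ref{t:left}, each remaining hypothesis then has one task. Lower semicontinuity of $h$ puts the cluster points in $Z$, and that of $\theta$ makes them minimizers over $Z$. Coercivity provides a cluster point, and strict monotonicity forces it to be the base point.

\end{document}
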